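\documentclass[letterpaper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage{natbib}

\newcommand{\llm}{\textsf{GenAI}\xspace}
\newcommand{\forum}{\textsf{Forum}\xspace}
\newcommand{\poa}{\textnormal{PoA}}
\newcommand{\rg}{R^c}
\newcommand{\ro}{R^s}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proofof}[1]{\begin{proof}[\textnormal{\textbf{Proof of #1}}]}{\end{proof}}
\newenvironment{sketch}[1]{\begin{proof}[\textnormal{\textbf{Proof sketch of #1}}]}{\end{proof}}

\title{A Short Proof of Braess's Paradox of Generative AI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative AI (GenAI) draws users away from forums whose value depends on participation. Taitler and Ben-Porat modeled this competition and proved that a revenue-maximizing GenAI can leave users worse off than they would be without it. This paper gives a simpler proof. First, we exhibit an instance in which every training scheme is harmful, for all costs and every horizon of at least two rounds. The proof is a single estimate on one round and involves no optimization. Then, we show that the paradox occurs for all utility functions the model allows and every finite user sensitivity, provided that training is costly enough and the horizon is long enough. Finally, for the numerical example of Taitler and Ben-Porat, we shorten the proof that training at fixed intervals is suboptimal over long horizons.
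\end{abstract}

\section{Introduction}

Many questions that used to be posted on public forums are now put to Generative AI (GenAI). A person who switches may get a better answer, but the forum loses a participant and becomes less useful to those who stay.

For a concrete picture, take a programming forum and a chatbot that is slightly better than the forum at its busiest. If half of the community moves to the chatbot, the movers gain a little and the others lose half of their potential respondents. If the chatbot's owner then saves money by letting it go out of date, the movers lose as well. \citet{TB25} turned this situation into a model with two platforms, \llm and \forum, in which \llm chooses its training rounds to maximize revenue. They call a training scheme \emph{socially harmful} if it yields less welfare than \forum would yield alone. Their main result is the following.

\begin{theorem}[Braess's paradox of generative AI; \citealp{TB25}]\label{thm:main}
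In some instances, the training scheme that maximizes the revenue of \llm is socially harmful.
\end{theorem}

Their proof sets the cost of training equal to the horizon and shows that it is then optimal never to retrain. It goes on to bound the share of \llm from below, wait for the quality of \llm to decay, and take the horizon long enough for the late losses to exceed the early gains. How much of this does the paradox need?

\paragraph{Our contribution}
First, we prove Theorem~\ref{thm:main} without finding the optimal scheme, waiting for quality to decay, or taking a long horizon. Users who choose by softmax split between the platforms, and the split can cost more than \llm adds. This gives an instance in which \emph{every} scheme is harmful, for all costs, all initial shares and every horizon $T\ge2$ (Theorem~\ref{thm:all}). The complete proof takes a few lines, and nothing after it is needed for Theorem~\ref{thm:main}.

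Second, we show that the paradox does not depend on that choice of utilities. For any utilities the model allows and any finite sensitivity, every optimal scheme is harmful once the horizon and the ratio of training cost to reward exceed a constant (Theorem~\ref{thm:general}). This includes instances where frequent training would benefit users, so that revenue maximization is to blame. It also implies that the Price of Anarchy is unbounded at sensitivity $\beta=1$, whereas the original construction takes $\beta=\infty$.

Third, we simplify the longest proof in \citet{TB25}. It shows that in their running example, over long horizons, training at fixed intervals loses a constant amount of revenue per round (Theorem~\ref{thm:cyclic}). Our proof is still numerical, but it needs only one short lemma and fourteen values of the logistic function.

\subsection{Related Work}

The closest work is \citet{TB25}, from which we take the model and the statements of Theorems~\ref{thm:main} and~\ref{thm:cyclic}. Their Price of Anarchy construction gives a second route to Theorem~\ref{thm:main}. That route takes $\beta=\infty$, proves by induction that users are locked in, identifies the optimal scheme, and lets the horizon grow. We know of no proof in this model besides these two. We use none of their results, but we do borrow ideas. They already bound the softmax share from below, and Theorem~\ref{thm:general} extends their argument from costly training. In Theorem~\ref{thm:cyclic}, the competing scheme and the use of monotonicity and contraction are theirs.

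Later work studies related questions in other models. \citet{TB25b} let \llm answer selectively, and \citet{FZB26} design a collaboration between the two platforms. \citet{BAP26} derive a welfare loss from model collapse.

The mechanism in our proof has older relatives. The paradox is named after the road networks of \citet{B68}, and \citet{SD78} describe a counterpart caused by stochastic route choice. That a new technology can hurt by stranding the users of an old network is the ``excess momentum'' of \citet{FS86}. Finally, Lemma~\ref{lem:compare} is the standard comparison with sub- and supersolutions. It relies on the bounded slope of the logistic function, which is familiar from models of choice with social interactions \citep{BD01}.

\section{Model}\label{sec:model}

We recall the model of \citet{TB25}, keeping their notation.

\paragraph{Overview}
There are $T$ rounds. A \emph{training scheme} is a vector $\x\in\{0,1\}^T$ with $x_1=1$, where $x_t=1$ means that \llm trains in round $t$. The \emph{age} of \llm in round $t$ is $\gamma_t=t-\max\{s\le t: x_s=1\}$. A share $p_t\in[0,1]$ of the users chooses \llm in round $t$, and the rest choose \forum. We suppress the dependence of these quantities on $\x$.

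\paragraph{\llm}
At age $j$, \llm gives its users utility $\rg(j)\ge0$, where $\rg$ is decreasing. Given a reward $r>0$, a maintenance cost $c_m\ge0$ and a training cost $c_{train}\ge0$, its revenue is
\[
V(\x)=\frac1T\sum_{t=1}^T\bigl(r\,p_t-c_m-c_{train}\,x_t\bigr).
\]
A scheme is \emph{optimal} if it maximizes $V$. One exists because there are finitely many schemes.

\paragraph{\forum}
In round $t$, \forum gives its users utility $\ro(p_t)\ge0$. The function $\ro$ is differentiable and decreasing, which expresses the network effect. Without \llm, every user would get $\ro(0)$ in every round.

\paragraph{User behavior}
Write $\sigma(z)=1/(1+e^{-z})$. The initial share $p_1$ and the \emph{sensitivity} $\beta\in[0,\infty)$ are parameters. Later shares follow the softmax rule
\begin{equation}\label{eq:update}
p_{t+1}=\sigma\bigl(\beta\,(\rg(\gamma_t)-\ro(p_t))\bigr).
\end{equation}
The welfare in round $t$ and the \emph{social welfare} are
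\[
u_t=p_t\rg(\gamma_t)+(1-p_t)\ro(p_t),\qquad U(\x)=\sum_{t=1}^Tu_t.
\]

\paragraph{Assumptions}
A fresh \llm must beat a fully attended \forum, and an old one must lose to it. That is, for some integer $d\ge1$,
\begin{equation}\label{eq:assumption}
\rg(d)<\ro(0)<\rg(0).
\end{equation}

\begin{example}[\citealp{TB25}]\label{ex:running}
\normalfont
Take $\beta=1$, $\ro(p)=1-p$ and $\rg(j)=3\cdot2^{-j}$, together with $p_1=1$, $r=1$, $c_m=0.6$ and $c_{train}=0.504$.
\end{example}

\section{Social Impact}\label{sec:social}

We begin with the proof of Theorem~\ref{thm:main}. Subsections~\ref{subsec:general} and~\ref{subsec:poa} then treat general utilities and the Price of Anarchy.

\begin{definition}[Socially harmful scheme]
A scheme $\x$ is \emph{socially harmful} if $U(\x)<T\ro(0)$, and \emph{socially beneficial} otherwise.
\end{definition}

We take the utilities of Example~\ref{ex:running} and replace the factor $3$ by $\frac{17}{16}$. Inequality~\eqref{eq:assumption} then holds with $d=1$.

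\begin{theorem}\label{thm:all}
Let $\beta=1$, $\ro(p)=1-p$ and $\rg(j)=\frac{17}{16}\cdot2^{-j}$. For all $r,c_m,c_{train},p_1$ and every $T\ge2$, every training scheme is socially harmful. In particular, every optimal scheme is.
\end{theorem}

\begin{proofof}{Theorems~\ref{thm:main} and~\ref{thm:all}}
In every round,
\[
u_t\;\le\;\tfrac{17}{16}\,p_t+(1-p_t)^2\;=\;1+\tfrac1{16}\,p_t-p_t(1-p_t)\;\le\;\tfrac{17}{16}-p_t(1-p_t).
\]
The two utilities never differ by more than $\frac{17}{16}<\ln3$. So for $t\ge2$, Equation~\eqref{eq:update} gives $\frac14\le p_t\le\frac34$, whence $p_t(1-p_t)\ge\frac3{16}$ and $u_t\le\frac78$. Therefore $U(\x)\le\frac{17}{16}+\frac78(T-1)<T=T\ro(0)$.
\end{proofof}

With $p_1=1$, this instance shows the full course of the paradox. In the first round \llm raises everyone's utility from $1$ to $\frac{17}{16}$. In every later round, each user's expected utility is at most $\frac78$, so the loss grows linearly in $T$. This holds even if \llm trains in every round. Hence the remark in \citet[Section~5]{TB25} that constant training is socially beneficial requires an additional hypothesis.

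\subsection{General Utilities}\label{subsec:general}

For other utilities, frequent training may benefit users. There is still no need to find the optimal scheme, because it is enough to count how often it can afford to train.

\begin{theorem}\label{thm:general}
Fix any $\rg$, $\ro$ and $\beta<\infty$ as in Section~\ref{sec:model}. There are constants $C,\eta>0$, depending only on these, such that if $T\ge C$ and $c_{train}\ge Cr$, then every optimal scheme $\x$ satisfies $U(\x)\le T(\ro(0)-\eta)$.
\end{theorem}

\begin{proofof}{Theorem~\ref{thm:general}}
Take $d$ from Inequality~\eqref{eq:assumption} and set
\[
\delta=\sigma(-\beta\ro(0)),\qquad \eta=\tfrac{\delta}{2}\bigl(\ro(0)-\rg(d)\bigr),\qquad C=2d\rg(0)/\eta.
\]
Suppose that $\x$ trains $n$ times. Its total reward is at most $rT$, and it does at least as well as training only once. Thus $(n-1)c_{train}\le rT$, and $n\le1+T/C\le2T/C$.

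At most $dn$ rounds have $\gamma_t<d$, and each of them has $u_t\le\rg(0)$. Any other round has $t\ge2$, so $p_t\ge\delta$ by Equation~\eqref{eq:update}, and
\[
u_t\le p_t\rg(d)+(1-p_t)\ro(0)\le\ro(0)-2\eta.
\]
Since $\ro(0)-2\eta\ge0$, summing gives $U(\x)\le T(\ro(0)-2\eta)+dn\rg(0)\le T(\ro(0)-\eta)$.
\end{proofof}

\subsection{Price of Anarchy}\label{subsec:poa}

Let $\mathcal X$ be the set of optimal schemes. The Price of Anarchy \citep{KP99} of an instance is $\poa=\max_{\x}U(\x)/\min_{\x\in\mathcal X}U(\x)$.

\begin{corollary}\label{cor:poa}
The Price of Anarchy is unbounded over instances with $\beta=1$.
\end{corollary}

\begin{proofof}{Corollary~\ref{cor:poa}}
Let $p_1=1$, $\rg(j)=2^{-j}$ and $\ro(p)=\varepsilon(1-p)$, where $0<\varepsilon\le\frac12$. Training in every round keeps $p_t\ge\frac12$ and gives welfare at least $T/2$. With $T$ and $c_{train}$ as in Theorem~\ref{thm:general}, every optimal scheme has $1\le U(\x)<\varepsilon T$. Hence $\poa>1/(2\varepsilon)$.
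\end{proofof}

In these instances a socially beneficial scheme exists, yet every optimal scheme is harmful.

\section{Revenue Maximization and Cyclic Training Schemes}\label{sec:cyclic}

We now turn from welfare to revenue and reprove Theorem~2 of \citet{TB25}. We treat its broader form, which allows an arbitrary prefix and suffix of bounded length.

\begin{definition}[Cyclic scheme]
A scheme is \emph{$k$-cyclic} if it trains exactly in the rounds $t\equiv1\pmod k$. It is \emph{cyclic up to $m$ rounds} if deleting a prefix and a suffix of total length at most $m$ leaves a $k$-cyclic scheme for some $k\ge1$.
\end{definition}

\begin{theorem}[\citealp{TB25}]\label{thm:cyclic}
Consider Example~\ref{ex:running} and fix $m\ge0$. There is a $T^\star$ such that for all $T>T^\star$, every scheme $\x$ that is cyclic up to $m$ rounds satisfies
\[
10^{-5}\le\max_{\x'}V(\x')-V(\x)\le1.504.
\]
\end{theorem}

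\begin{sketch}{Theorem~\ref{thm:cyclic}}
The original proof shows that the shares converge to a periodic orbit, bounds the gaps between the training rounds of an optimal scheme, and locates nine orbits by local contraction estimates. We replace these steps by rounding. A sequence that obeys Equation~\eqref{eq:update} with upward rounding bounds the total share from above, up to a constant, and downward rounding bounds it from below. One coarse sequence handles all $k\ge4$ at once, and $k=1$ is immediate. Three periodic sequences then separate $k=2$ and $k=3$ from the scheme whose gaps alternate between $2$ and $3$. The complete proof is in Appendix~\ref{app:cyclic}.
\end{sketch}

\section{Discussion and Future Work}

Our proofs separate two causes of harm. In Theorem~\ref{thm:all} the cause is the division of users between the platforms, and no rule on training frequency can remove it. In the instances of Corollary~\ref{cor:poa} the cause is infrequent training, and such a rule can. A natural next step is to characterize the instances that admit a socially beneficial scheme, since only there can the regulation of training succeed. It would also be interesting to describe the optimal schemes of Example~\ref{ex:running} over long horizons, which Theorem~\ref{thm:cyclic} does not do.

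\appendix

\section{Proofs Omitted from Section~\ref{sec:cyclic}}\label{app:cyclic}

\begin{proofof}{Theorem~\ref{thm:cyclic}}
In Example~\ref{ex:running}, Equation~\eqref{eq:update} reads $p_{t+1}=f_{\gamma_t}(p_t)$, where $f_j(p)=\sigma(3\cdot2^{-j}-1+p)$. Put
\[
W(\x)=T\bigl(V(\x)+c_m\bigr)=\sum_{t=1}^T(p_t-0.504\,x_t).
\]
Each summand lies in $[-0.504,1]$, which gives the upper bound of the theorem. For the lower bound we use the following lemma, proved at the end.

\begin{lemma}[Comparison]\label{lem:compare}
Fix a scheme, any initial share $p_1\in[0,1]$, and numbers $q_1,\dots,q_T\in[0,1]$.
\begin{itemize}
\item If $q_{t+1}\ge f_{\gamma_t}(q_t)$ for all $t<T$, then $\sum_tp_t\le\sum_tq_t+\frac43$.
\item If $q_{t+1}\le f_{\gamma_t}(q_t)$ for all $t<T$, then $\sum_tp_t\ge\sum_tq_t-\frac43$.
\end{itemize}
\end{lemma}

In Steps 1 and 2 the initial share is arbitrary. Throughout, $O(1)$ is bounded by an absolute constant.

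\paragraph{Step 1: Cycle lengths $k=1$ and $k\ge4$}
The $1$-cyclic scheme has $W\le0.496\,T$. For $k\ge4$, set $q_1=1$, and let $q_{t+1}$ be $0.96$, $0.82$, $0.64$ or $0.51$ according as $\gamma_t$ is $0$, $1$, $2$ or at least $3$. A positive age $\gamma_t$ is preceded by the age $\gamma_t-1$. So in these four cases, $f_{\gamma_t}(q_t)$ is at most
\[
\sigma(3)<0.96,\qquad\sigma(1.46)<0.82,\qquad\sigma(0.57)<0.64,\qquad\sigma(0.015)<0.51,
\]
respectively, and the first part of Lemma~\ref{lem:compare} applies. The scheme trains $n\le T/4+1$ times, and each age occurs at most $n$ times. Hence
\[
W\le0.51\,T+(0.45+0.31+0.13-0.504)\,n+O(1)\le0.6065\,T+O(1).
\]

\paragraph{Step 2: Cycle lengths $2$ and $3$, and their alternation}
Let $\y$ be the scheme that trains exactly in the rounds $t\equiv1,3\pmod5$. For each of the three schemes, the table lists one period of a periodic sequence $(q_t)$, starting at $t=1$. The values of $f_{\gamma_t}(q_t)$ have error less than $10^{-6}$.

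\begin{center}
\begin{tabular}{lcccl}
\toprule
Scheme & $\gamma_t$ & $q_t$ & $f_{\gamma_t}(q_t)$ & Mean of $q_t-0.504\,x_t$\\
\midrule
$2$-cyclic & 0 & 0.80900 & $\sigma(2.80900)\approx0.943160$ & $(1.75220-0.504)/2=0.624100$\\
           & 1 & 0.94320 & $\sigma(1.44320)\approx0.808950$ & \\
\midrule
$3$-cyclic & 0 & 0.63586 & $\sigma(2.63586)\approx0.933134$ & $(2.37640-0.504)/3<0.624134$\\
           & 1 & 0.93314 & $\sigma(1.43314)\approx0.807390$ & \\
           & 2 & 0.80740 & $\sigma(0.55740)\approx0.635851$ & \\
\midrule
$\y$       & 0 & 0.63620 & $\sigma(2.63620)\approx0.933155$ & $(4.12873-1.008)/5=0.624146$\\
           & 1 & 0.93315 & $\sigma(1.43315)\approx0.807392$ & \\
           & 0 & 0.80739 & $\sigma(2.80739)\approx0.943074$ & \\
           & 1 & 0.94307 & $\sigma(1.44307)\approx0.808930$ & \\
           & 2 & 0.80892 & $\sigma(0.55892)\approx0.636203$ & \\
\bottomrule
\end{tabular}
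\end{center}

Compare each $f_{\gamma_t}(q_t)$ with the value of $q$ in the next row of its block, wrapping around at the end. It is smaller in the first two blocks and larger in the third. An incomplete final period contributes $O(1)$. Thus Lemma~\ref{lem:compare}, together with Step~1, gives
\[
W(\y)\ge0.624146\,T-O(1)\qquad\text{and}\qquad W(\x)\le0.624134\,T+O(1)
\]
for every $k$-cyclic $\x$, uniformly in $k$ and in the initial share.

\paragraph{Step 3: Prefixes and suffixes}
Let $\x$ be cyclic up to $m$ rounds. Its cyclic part begins with a training round, so the last bound applies to that part, whatever share it starts from. Each remaining round contributes at most $1$ to $W$. Therefore
\[
V(\y)-V(\x)\ge1.2\cdot10^{-5}-\frac{m+O(1)}{T},
\]
which is at least $10^{-5}$ once $T$ exceeds a threshold that depends only on $m$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:compare}}
We have $0\le\sigma'=\sigma(1-\sigma)\le\frac14$. Under the first hypothesis,
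\[
p_{t+1}-q_{t+1}\le f_{\gamma_t}(p_t)-f_{\gamma_t}(q_t)\le\tfrac14\max\{p_t-q_t,0\}.
\]
By induction $p_t-q_t\le4^{1-t}$, and these bounds sum to less than $\frac43$. Under the second hypothesis, the same argument applies to $q_t-p_t$.
\end{proofof}

\end{document}
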